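\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ER}{\mathrm{ER}}

\begin{document}
\title{Performance Limits of Sub-Gradient Diffusion over All Combination Policies: A Diameter-to-Degree Law for Clustered Lines and Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For strongly-convex risks with affine-Lipschitz sub-gradients, Ying and Sayed bounded the steady-state error of diffusion learning by two single-agent terms and a network term, all of first order in the step-size. We ask how far the network term can be reduced by the choice of combination weights, with the algorithm left unchanged. We consider equally weighted risks and small step-sizes, and we score the agents on the aggregate risk. Suppose that two quarters of the network lie $D\ge50$ hops apart and that neighborhoods have at most $\Delta$ members. On one scalar LASSO problem, the network term is then $\Omega(D^2)$ for symmetric policies, $\Omega(D)$ for doubly-stochastic policies, and $\Omega(D/\Delta)$ for all left-stochastic policies. The last bound can be attained. On a line of $n$ cells with $m\ge4$ agents each, where agents in equal or adjacent cells are linked, an explicit policy has a network term of order $n/m$ and keeps the single-agent terms within a constant factor. Thus the cost of heterogeneous data can vanish while the diameter grows without bound, using only non-negative weights and no correction variables. On grids of cells of fixed dimension, a second policy attains the optimal dependence on heterogeneity, with larger single-agent terms. For Lipschitz convex risks on a line with $m\ge n$, the first policy with a tuned step-size has error $O(1/\sqrt T+n/T)$ after $T$ iterations.
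\end{abstract}

\section{Introduction and Review of \cite{ying2}}
We first recall the setting of \cite{ying2}, specialized to equal weights. A network of $N$ agents seeks
\begin{equation}
w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1N\sum_{k=1}^NJ_k(w),
\end{equation}
where the risk $J_k$ of agent $k$ is convex and need not be differentiable. The agent observes a noisy version $\widehat g_k(w)$ of a sub-gradient $g_k(w)\in\partial J_k(w)$. Starting from $\w_{k,0}=0$, it runs the adapt-then-combine recursion
\begin{equation}\label{atc}
\bpsi_{k,i}=\w_{k,i-1}-\mu_k\widehat g_k(\w_{k,i-1}),\qquad
\w_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell k}\bpsi_{\ell,i},
\end{equation}
and reports the exponentially smoothed iterate
\begin{equation}\label{smooth}
\bar\w_{k,i}=\sum_{j=0}^ir_j\w_{k,j},\qquad r_j=\frac{\theta^{i-j}}{1+\theta+\dots+\theta^i}.
\end{equation}
The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron vector $p$ satisfies $Ap=p$ and $\one\tran p=1$, and it fixes the step-sizes through
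\begin{equation}\label{steps}
\mu_k=\frac{\mu}{Np_k}.
\end{equation}
Under \eqref{steps}, the centroid $\sum_kp_k\w_{k,i}$ moves by $\mu$ times the average sub-gradient for every $A$. We therefore compare policies at equal $\mu$.

\subsection{Data Model and Assumptions}
We use the conditions of \cite{ying1,ying2}, with constants common to all agents.
\begin{enumerate}
\item Each $J_k$ is $\eta$-strongly convex for some $\eta>0$.
\item For all $w_1,w_2$ and all $g'\in\partial J_k(w_2)$,
\begin{equation}\label{affine}
\|g_k(w_1)-g'\|^2\le e^2\|w_1-w_2\|^2+f^2.
\end{equation}
\item Given the past, the noises $\widehat g_k(\w_{k,i-1})-g_k(\w_{k,i-1})$ have zero mean, are uncorrelated across agents, and have second moments at most $\beta^2\|\w_{k,i-1}-w^\star\|^2+\sigma^2$.
\end{enumerate}
Optimality of $w^\star$ provides vectors $g_k^\star\in\partial J_k(w^\star)$ that add up to zero. Their size measures how different the agents' data are. Throughout, $\zeta$ and $\theta$ satisfy
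\begin{equation}\label{zeta}
\max_k\|g_k^\star\|\le\zeta,\qquad 0<f\le\zeta,\qquad 1-\mu\eta\le\theta<1.
\end{equation}
This range for $\theta$ contains the one prescribed in \cite{ying2}.

\subsection{Interpretation of the Known Bound}
Corollaries 1 and 2 of \cite{ying2} bound the steady-state error by
\begin{equation}\label{known}
\frac\mu2(f^2+\sigma^2)+\mu h\Big(f^2+\zeta^2+\frac12\Big),
\end{equation}
where $h\mu$ bounds the root-mean-square distance from each agent to the centroid. Two features of \eqref{known} motivate our study.
\begin{enumerate}
\item The network term is of first order in $\mu$. For smooth risks, an $O(\mu)$ disagreement has only a higher-order effect \cite{sayed}. Near a kink its cost is linear, so it cannot be made negligible next to the other terms by reducing $\mu$.
\item The designer may use any left-stochastic matrix, because \eqref{steps} compensates for an uneven Perron vector. The constant $h$ is not evaluated in \cite{ying2}, so the value of this freedom is left open.
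\end{enumerate}

\subsection{This Work}
We bound the network term from below for every policy, and we construct policies that meet the bound on clustered lines and grids.

Guarantees for distributed sub-gradient methods usually depend on the mixing rate of $A$ \cite{nedic}. The closest lower bound that we know is due to Olshevsky \cite{olshevsky}. For particular symmetric matrices and step-sizes $1/\sqrt i$, he showed that the inverse spectral gap does appear in the leading term. For smooth risks, finer descriptions of the role of a given matrix appear in \cite{vogels,takezawa,versini}. When the matrix is optimized \cite{boyd}, reversible chains with a non-uniform equilibrium can reach a relaxation time of the order of the squared diameter on any graph \cite{otz}. Non-reversible chains can reach the order of the diameter on rings and lifted paths \cite{dhn,clp,chatterjee}. On a line network, no policy mixes faster than that. Methods that remove the effect of heterogeneity change the recursion. They add correction or dual variables \cite{extra,exact,scaman}, or separate messages for each link \cite{relaysum}.

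We show that the unchanged recursion \eqref{atc} can go below the diameter by a factor of the order of the degree, and by no more. The gain comes from a cancellation. A few agents act as relays and carry information along two lanes in opposite directions. Every other agent gives zero weight to itself and averages the two lanes, whose biases are opposite.

Several ingredients have precedents. The two lanes resemble the lifted walk of \cite{dhn}. Adding a sum from the left to a sum from the right is the mechanism of RelaySum \cite{relaysum} on a chain. Energy arguments with travelling waves occur in passivity-based optimization \cite{hatanaka}, and separate graphs for collecting and broadcasting occur in push--pull methods \cite{pushpull}. Our lower bound uses a discrete form of Kato's inequality \cite{kato}. To our knowledge, the realization of the cancellation by a single non-negative matrix in \eqref{atc}, its analysis for non-smooth risks, and the matching limit over all policies are new.

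\emph{Notation}: We write $P=A\tran$ and $U=\mathrm{diag}\{U_k\}$ with $U_k=1/(Np_k)$. These matrices act on the agent index, so that \eqref{atc} reads $\w_i=P(\w_{i-1}-\mu U\widehat g(\w_{i-1}))$. The Euclidean norm is $\|\cdot\|$. For random vectors we set $\langle a,b\rangle=\Ex a\tran b$ and $|a|=\langle a,a\rangle^{1/2}$. For a family $x=(x_k)$ we set $|x|_p^2=\sum_kp_k|x_k|^2$, with inner product $\langle\cdot,\cdot\rangle_p$.

\section{Problem Formulation: Choice of Policy}
The topology is a connected undirected graph, and the neighborhood $\mathcal N_k$ includes $k$. A \emph{policy} is a primitive left-stochastic matrix with $a_{\ell k}=0$ for $\ell\notin\mathcal N_k$. For a given problem and a given choice of $\theta=\theta(\mu)$, its first-order excess risk is
\begin{equation}\label{ER}
\ER(A)=\limsup_{\mu\to0}\;\limsup_{i\to\infty}\;\frac1{\mu N}\sum_{k=1}^N\Ex\big[J(\bar\w_{k,i})-J(w^\star)\big].
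\end{equation}
Let $\cR(A)$ be the supremum of $\ER(A)$ over all problems and smoothing factors that satisfy Assumptions 1--3 and \eqref{zeta} with given $(f,\sigma,\zeta)$. We study $\cR^\star=\inf_A\cR(A)$.

In \eqref{ER}, every agent is scored on the aggregate risk. The criterion in \cite{ying2} has $J_k(\bar\w_{k,i})$ in place of $J(\bar\w_{k,i})$. It can be negative, since it rewards agents that drift toward their own minimizers. Our lower bounds concern \eqref{ER} and the constant $h$. Our bounds on $\cR(A)$ also hold for the criterion of \cite{ying2} once $f\zeta$ is replaced by $\zeta^2$; see Appendix~\ref{app.steady}.

\subsection{Network Model}
A network is \emph{$D$-separated} if it has two groups $\cV_+$ and $\cV_-$ of equal size, at least $N/4$ each, that are at least $D$ hops apart. We write $\Delta$ for the largest size of a neighborhood.

A \emph{cell network} is obtained from a connected graph with $n$ nodes by replacing each node with a cell of $m$ agents. Two agents are linked when their cells are equal or adjacent. If the underlying graph is a path, we speak of a line of cells.

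Our main construction needs fewer links than this. Let $n\ge2$ and write $t'=2n+1-t$. A \emph{two-lane backbone} with parameters $(n,m)$ consists of the following.
\begin{enumerate}
\item Agents $1,\dots,2n$, called relays, form a cycle in this order. Relay $0$ means relay $2n$.
\item The other agents, called ordinary, are partitioned into non-empty clusters $\cC_1,\dots,\cC_n$ of sizes $m_j\le m$. We set $\cC_{j'}=\cC_j$ and $m_{j'}=m_j$.
\item For $1\le t\le2n$, each member of $\cC_t$ is linked to relays $t-1$ and $t$.
\end{enumerate}
The cycle therefore passes the clusters once in increasing order and once in decreasing order. A line of $n$ cells with $m\ge4$ has such a backbone: place relays $j$ and $2n-j$ in cell $j$, place relay $2n$ in cell $1$, and let $\cC_j$ be the rest of cell $j$.

\subsection{The Two-Lane Policy}
Let $\epsilon=1/N$. The two-lane policy is given by the combination steps
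\begin{align}
\w_{t,i}&=\frac{1-\epsilon}2(\bpsi_{t-1,i}+\bpsi_{t,i})+\frac\epsilon{m_t}\sum_{k\in\cC_t}\bpsi_{k,i},&&1\le t\le2n,\label{lane1}\\
\w_{k,i}&=\frac14(\bpsi_{t-1,i}+\bpsi_{t,i}+\bpsi_{t'-1,i}+\bpsi_{t',i}),&&k\in\cC_t.\label{lane2}
\end{align}
The matrix is irreducible and has self-loops at the relays, so it is primitive. Substitution shows that its Perron entries are
\begin{equation}\label{perron}
p_t=\pi:=\frac1{2n(1+\epsilon)}\quad\text{for relays},\qquad p_k=\frac{2\epsilon\pi}{m_t}\quad\text{for }k\in\cC_t.
\end{equation}
By \eqref{steps}, ordinary agents in balanced clusters use step-sizes of order $N\mu$. These long steps enter the iterates only through the small weights $\epsilon/m_t$.

\section{Network Performance}
We begin with the limit that applies to all policies. On a $D$-separated network, consider the scalar LASSO risks
\begin{equation}\label{lasso}
J_k(w)=\frac\eta2\Big(w-\frac{\zeta s_k}\eta\Big)^2+\frac f4|w|,\qquad
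s_k=\begin{cases}\pm1,&k\in\cV_\pm,\\0,&\text{otherwise},\end{cases}
\end{equation}
without gradient noise. They satisfy our assumptions with $e^2=2\eta^2$, $w^\star=0$ and $g_k^\star=-\zeta s_k$. The problem depends on neither $A$ nor $\mu$.

\begin{theorem}[{\sc Limit for all policies}]\label{th.lower}
Let the network be $D$-separated with $D\ge50$, and assume \eqref{zeta}. For the risks \eqref{lasso},
\begin{align}
\ER(A)&\ge\frac{f\zeta}{2000}\,\frac D\Delta&&\text{for every policy},\label{low1}\\
\ER(A)&\ge\frac{f\zeta}{4000}\,D&&\text{if }\max_k\mu_k\le D\mu/50,\label{low2}\\
\ER(A)&\ge\frac{f\zeta}{250}\,D^2&&\text{if $A$ is symmetric}.\label{low3}
\end{align}
Case \eqref{low2} includes all doubly-stochastic policies. Moreover, for every policy and all small $\mu$, the constant in \eqref{known} satisfies $h\ge\zeta D/20$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app.lower}.\end{IEEEproof}

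The last statement shows that the bound \eqref{known} grows at least linearly in $D$, whichever policy is used. The next result shows that the excess risk itself need not.

\begin{theorem}[{\sc Two-lane policy}]\label{th.lane}
Under Assumptions 1--3 and \eqref{zeta}, on any network with a two-lane backbone with parameters $(n,m)$, the policy \eqref{lane1}--\eqref{lane2} satisfies
\begin{equation}\label{up1}
\cR(A)\le13\,\frac nN\,(mf^2+\sigma^2)+85\,\frac{n^2}N\,f\zeta.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app.lane}.\end{IEEEproof}

\begin{corollary}[{\sc Line of cells}]\label{cor.line}
On a line of $n\ge101$ cells with $m\ge4$ agents each,
\begin{equation}
\frac1{13000}\,\frac nm\,f\zeta\;\le\;\cR^\star\;\le\;13\Big(f^2+\frac{\sigma^2}m\Big)+85\,\frac nm\,f\zeta.
\end{equation}
In particular, $\cR^\star=\Theta(f\zeta n/m)$ whenever $mf^2+\sigma^2\le nf\zeta$.
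\end{corollary}
\begin{IEEEproof}
Here $N=nm$ and $\Delta\le3m$. The first and the last $\lceil n/4\rceil$ cells are at least $(n-1)/2$ hops apart. Apply \eqref{low1} and \eqref{up1}.
\end{IEEEproof}

Definition \eqref{ER} lets $\mu\to0$ on a fixed network. One may suspect that the long steps of the ordinary agents confine the gain to very small $\mu$ or very late times. For Lipschitz risks, the following bound shows that they do not.

\begin{theorem}[{\sc Finite horizon}]\label{th.finite}
In place of Assumptions 1--3, let each $J_k$ be convex and $G$-Lipschitz. Let $\widehat g_k$ be conditionally unbiased with second moment at most $G^2$, and let $J$ have a minimizer of norm at most $R$. Use the two-lane policy on a backbone with $m\le2N/n$, and let $\bar\w_k=\frac1T\sum_{i=0}^{T-1}\w_{k,i}$. Then, for all $\mu>0$ and $T\ge1$,
\begin{equation}\label{up2}
\frac1N\sum_{k=1}^N\Ex J(\bar\w_k)-\min J\le\frac{R^2}{\mu T}+\mu G^2\Big(28+34\,\frac{n^2}N+256\,\frac{n^2}T\Big).
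\end{equation}
If $n^2\le N$, the best $\mu$ makes the right-hand side $O\big(GR/\sqrt T+GRn/T\big)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app.finite}.\end{IEEEproof}

In two or more dimensions, a backbone through all cells is much longer than the diameter. A second policy shows that the coefficient of $f\zeta$ in \eqref{low1} still has the right order.

\begin{theorem}[{\sc General cell networks}]\label{th.tree}
Consider a cell network with $m\ge3$ in which every cell is within $H-1$ hops of some root cell. Under Assumptions 1--3 and \eqref{zeta}, there is a policy, depending only on the network, with $\max_k\mu_k\le4H\mu$ and
\begin{equation}\label{up3}
\cR(A)\le2H(f^2+\sigma^2)+40\,\frac Hm\,f\zeta.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app.tree}.\end{IEEEproof}

\subsection{Interpretation of Results}
\begin{enumerate}
\item Let $n\to\infty$ and $m/n\to\infty$ on a line of cells. The network term in \eqref{up1} tends to zero. Under every doubly-stochastic policy, the worst-case excess risk tends to infinity.
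\item The cancellation has a simple cause. In steady state, the lane that arrives at a cluster from the left has accumulated the sub-gradients of the clusters on the left. The other lane has accumulated those on the right. Each lane can be biased by order $n\mu\zeta$, but their sum counts every cluster once and is nearly the same everywhere.
\item Some agents must carry this bias. The proof of Theorem~\ref{th.lower} shows that under any policy, at least about $N/(25\Delta)$ agents are displaced by $\mu\zeta D/20$ or more. The two-lane policy confines such displacements to the relays, which form a fraction $2/m$ of a line of cells. The gain therefore concerns the average agent, and not the worst one.
\item Unequal step-sizes are necessary. By \eqref{low2}, the network term stays of order at least $D$ unless some $\mu_k/\mu$ is of order $D$. By Theorem~\ref{th.tree}, ratios of that order suffice to reduce it on lines and grids.
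\item On a line with $m\ge n$, the tuned rate in Theorem~\ref{th.finite} is the centralized sub-gradient rate plus a term proportional to the diameter over $T$. These are the two terms that appear in the oracle lower bounds of \cite{scaman}; see also \cite{arjevani}.
\end{enumerate}

\section{Examples}
\noindent{\bf Example 1 (Grid of cells)} Arrange cells of $m\ge3$ agents in a $d$-dimensional grid of side $s\ge101$. Then $\Delta\le(2d+1)m$, and we may take $H=ds$ and $D\ge(s-1)/2$. Theorems~\ref{th.lower} and~\ref{th.tree} give
\begin{equation}
\frac{s-1}{4000(2d+1)m}\le\liminf_{\zeta\to\infty}\frac{\cR^\star}{f\zeta}\le\limsup_{\zeta\to\infty}\frac{\cR^\star}{f\zeta}\le\frac{40\,ds}m.
\end{equation}
For fixed $d$, the optimal sensitivity to heterogeneity is therefore of the order of the diameter divided by the degree. \hfill$\Box$

\smallskip
\noindent{\bf Example 2 (Random sensor field)} Place $N$ agents independently and uniformly in the unit square, and link those within distance $r$. Let $r\to0$ and $Nr^4\to\infty$. Divide the square into $n=\lceil3/r\rceil^2$ equal squares, ordered along a snake. Agents in equal or consecutive squares are linked. By Chernoff's bound, with probability tending to one, every square holds between $4$ and $2N/n$ agents. Placing relays as on a line of cells gives a two-lane backbone, and \eqref{up1} becomes
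\begin{equation}
\cR(A)\le26f^2+O\Big(\frac{\sigma^2}{Nr^2}\Big)+O\Big(\frac{f\zeta}{Nr^4}\Big).
\end{equation}
The last two terms vanish. With probability tending to one, the left and right strips of width $0.3$ also contain at least $N/4$ agents each. They are at least $0.4/r$ hops apart, so every doubly-stochastic policy has $\cR(A)=\Omega(f\zeta/r)$. \hfill$\Box$

\section{Conclusion}
No choice of combination weights brings the network term of sub-gradient diffusion below order $D/\Delta$ on a $D$-separated network. This order is attained on lines and grids of cells. On lines, it is attained while the single-agent terms stay within a constant factor. Three questions remain open. We have not shown that the coefficients of $f^2$ and $\sigma^2$ in \eqref{up1} are optimal. On grids of dimension two or more, we do not know whether the network term of \eqref{up3} can be combined with the single-agent terms of \eqref{up1}. Finally, our lower bounds concern the steady state, and we have no counterpart over all policies for a finite horizon.

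\appendices
\section{\sc Steady-State Relations}\label{app.steady}
Fix a problem and a policy, and translate the variable so that $w^\star=0$. An estimate holds \emph{in steady state} if it holds for all small $\mu$ and all $i\ge i_0(\mu)$. The constants in $O(\cdot)$ and $o(\cdot)$ may depend on the problem and the policy.

Let $B_k(w)=J_k(w)-J_k(0)-(g_k^\star)\tran w$. Each $B_k$ is non-negative and $\eta$-strongly convex, and $\frac1N\sum_kB_k=J-J(0)$. By \eqref{affine}, its sub-gradient $g_k(w)-g_k^\star$ has norm at most $f+e\|w\|$. Hence
\begin{equation}\label{lip}
B_k(w)-B_k(w')\le(f+e\|w\|)\,\|w-w'\|.
\end{equation}
Since $p\tran PUg^\star=\frac1N\sum_kg_k^\star=0$, the equation $v^\star=P(v^\star-Ug^\star)$ has a solution. It is unique up to a common shift. Put
\begin{equation}
x_i=\w_i-\mu v^\star,\qquad d_{k,i}=\widehat g_k(\w_{k,i-1})-g_k^\star.
\end{equation}
Then
\begin{equation}\label{xrec}
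x_i=P(x_{i-1}-\mu Ud_i).
\end{equation}
Jensen's inequality gives $|Px|_p\le|x|_p$. Therefore
\begin{equation}\label{energy}
V_i\le V_{i-1}-\frac{2\mu}N\sum_k\langle d_{k,i},x_{k,i-1}\rangle+2\mu^2K_i
\end{equation}
holds with
\begin{equation}\label{basic}
V_i=|x_i|_p^2,\qquad K_i=\frac1{2N}\sum_kU_k|d_{k,i}|^2.
\end{equation}
Strong convexity, the zero mean of the noise, and \eqref{lip} give
\begin{align}
\langle d_{k,i},x_{k,i-1}\rangle&\ge\Ex B_k(\w_{k,i-1})-B_k(\mu v_k^\star)+\frac\eta2|x_{k,i-1}|^2\nonumber\\
&\ge\Ex B_k(\w_{k,i-1})+\frac\eta2|x_{k,i-1}|^2-\mu f\|v_k^\star\|-O(\mu^2).\label{sc}
\end{align}

\begin{lemma}\label{lem.steady}
In steady state, $|\w_{k,i}|=O(\sqrt\mu)$ and $|\w_{k,i}-\w_{\ell,i}|=O(\mu)$. Moreover,
\begin{equation}\label{static}
\bar\w_i=P(\bar\w_i-\mu U\bar g)+\xi,\qquad\bar g_k=\sum_{j=0}^ir_j\widehat g_k(\w_{k,j}),
\end{equation}
where $|\xi_k|=O(\mu^{3/2})$ and $|\bar g_k|\le\zeta+f+o(1)$.
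\end{lemma}
\begin{IEEEproof}
Insert \eqref{sc} into \eqref{energy}--\eqref{basic}. Since $B_k\ge0$ and $K_i=O(1+V_{i-1})$, we obtain
\[
V_i\le\big(1-\mu\eta/N+O(\mu^2)\big)V_{i-1}+O(\mu^2).
\]
This proves the first estimate, and it shows that $|\widehat g_k(\w_{k,i})|=O(1)$. The deviation $(I-\one p\tran)\w_i$ obeys a linear recursion with the stable matrix $P-\one p\tran$ and an input of size $O(\mu)$. This proves the second estimate.

Averaging the recursion gives \eqref{static} with
\[
\xi=\sum_{j=0}^ir_j(\w_j-\w_{j+1})=r_0\w_0+(1-\theta)\sum_{j=1}^ir_j\w_j-r_i\w_{i+1}.
\]
As $i\to\infty$, the weight of any fixed initial segment vanishes, and $r_i\to1-\theta\le\mu\eta$. Thus $|\xi_k|=O(\mu^{3/2})$. The noise terms in $\bar g_k$ are orthogonal and $\sum_jr_j^2\le r_i$, so they contribute $O(\sqrt\mu)$. The remaining terms contribute at most $\zeta+f+O(\sqrt\mu)$.
\end{IEEEproof}

We say that a policy has \emph{spread} at most $\chi$ if, in any normed space, every solution of $v=P(v-Ug)$ admits a center $c$ with
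\begin{equation}\label{spread}
\frac1N\sum_k|v_k-c|\le\chi\max_k|g_k|.
\end{equation}

\begin{lemma}\label{lem.reduce}
Let the policy have spread at most $\chi$. Suppose that \eqref{energy} holds in steady state for some non-negative $V_i=|x_i|_p^2+O(\mu^2)$ and some $K_i\le\kappa+o(1)$. Then $\ER(A)\le\kappa+5\chi f\zeta$.
\end{lemma}
\begin{IEEEproof}
Shift $v^\star$ so that $\frac1N\sum_k\|v_k^\star\|\le\chi\zeta$. Lemma~\ref{lem.steady} gives $\frac1N\sum_k|x_{k,j}|^2=V_j+O(\mu^{3/2})$. Combining \eqref{energy}, \eqref{sc} and $1-\mu\eta\le\theta$, we find for large $j$ that
\[
\frac1N\sum_k\Ex B_k(\w_{k,j})\le\frac{\theta V_j-V_{j+1}}{2\mu}+\mu(\kappa+\chi f\zeta)+o(\mu).
\]
Multiply by $r_j$ and sum. The first term telescopes because $\theta r_j=r_{j-1}$, and the initial segment has vanishing weight. By convexity, in steady state,
\begin{equation}\label{own}
\frac1N\sum_k\Ex B_k(\bar\w_{k,i})\le\mu(\kappa+\chi f\zeta)+o(\mu).
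\end{equation}

Next we remove $\xi$ from \eqref{static}. Put $a=p\tran\xi$. Since $p\tran PU\one=1$, we can write $\xi=(I-P)u+PU\one a$, where $u$ is a fixed linear function of $\xi$. Then $v=\bar\w_i-u$ solves $v=P(v-U(\mu\bar g-\one a))$. Both $u$ and $a$ are $O(\mu^{3/2})$, and $f\le\zeta$. Hence there is a center $c$ with
\begin{equation}\label{dis}
\frac1N\sum_k|\bar\w_{k,i}-c|\le2\mu\chi\zeta+o(\mu).
\end{equation}
By \eqref{lip} and the Cauchy--Schwarz inequality,
\[
\frac1{N^2}\sum_{k,\ell}\Ex\big[B_\ell(\bar\w_{k,i})-B_\ell(\bar\w_{\ell,i})\big]\le4\mu\chi f\zeta+o(\mu).
\]
Adding \eqref{own} proves the lemma.
\end{IEEEproof}

The criterion of \cite{ying2} equals the left-hand side of \eqref{own} plus $\frac1N\sum_k\langle g_k^\star,\bar\w_{k,i}-c\rangle$. By \eqref{dis}, it is at most $\mu(\kappa+3\chi\zeta^2)+o(\mu)$.

\section{\sc Proof of Theorem \ref{th.lower}}\label{app.lower}
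Let $L=\mathrm{diag}(p)(I-P)$. Its rows and its columns add up to zero. Define
\[
\phi_k=\min\{\mathrm{dist}(k,\cV_-),D\}-D/2.
\]
Then $|\phi_k|\le D/2$, $\phi_k=\pm D/2$ on $\cV_\pm$, and $\phi$ changes by at most one along a link.

\begin{lemma}\label{lem.kato}
For all $u\in\mathbb R^N$ and $\tau>0$,
\begin{equation}
\phi\tran Lu\le\tau+D\sum_{k:\,|u_k|>\tau}|(Lu)_k|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $u=y+y^+-y^-$, where $y_k^\pm=\max\{\pm u_k-\tau,0\}$ and $|y_k|\le\tau$. Since $p\tran P=p\tran$,
\[
\phi\tran Ly=\sum_{k,\ell}p_kP_{k\ell}(\phi_\ell-\phi_k)y_\ell\le\tau.
\]
If $u_k\le\tau$, then $y_k^+=0$ and so $(Ly^+)_k\le0$. If $u_k>\tau$, then $y_k^+-y_\ell^+\le u_k-u_\ell$ for all $\ell$, and so $(Ly^+)_k\le(Lu)_k$. The entries of $Ly^+$ add up to zero, so their absolute sum is twice the sum of the positive ones. Therefore
\[
|\phi\tran Ly^+|\le\frac D2\sum_k|(Ly^+)_k|\le D\sum_{k:\,u_k>\tau}|(Lu)_k|.
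\]
The same argument applied to $-u$ bounds $|\phi\tran Ly^-|$.
\end{IEEEproof}

For the risks \eqref{lasso}, put $u=\bar w_i/\mu$ and $\nu=-\bar g$. All of the following estimates are in steady state. Lemma~\ref{lem.steady} gives
\begin{equation}\label{ueq}
u=P(u+U\nu)+o(1),\qquad|\nu_k-\zeta s_k|\le\zeta/4+o(1).
\end{equation}
It follows that
\begin{equation}\label{nu}
|\nu_k|\le\frac{5\zeta}4+o(1),\qquad\frac1N\sum_k\phi_k\nu_k\ge\frac{\zeta D}4-\frac{\zeta D}8-o(1).
\end{equation}
Also, $J(w)-J(0)\ge f|w|/4$. Hence the quantity under the limits in \eqref{ER} is at least $\frac f{4N}\sum_k|u_k|$.

\emph{Arbitrary policies.} By \eqref{ueq},
\[
(Lu)_k=\frac1N\sum_\ell W_{k\ell}\nu_\ell+o(1),\qquad W_{k\ell}=\frac{p_kP_{k\ell}}{p_\ell}.
\]
The entries of $W$ are non-negative and vanish outside the neighborhoods. Each column adds up to one, so each entry is at most one. From \eqref{nu} and $D\ge50$ we get
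\begin{equation}\label{two}
|(Lu)_k|\le\frac{5\zeta\Delta}{4N}+o(1),\qquad
\phi\tran Lu\ge\frac{\zeta D}8-\frac{5\zeta}4-o(1)\ge\frac{\zeta D}{10}-o(1).
\end{equation}
Apply Lemma~\ref{lem.kato} with $\tau=\zeta D/20$. It shows that at least $N/(25\Delta)-o(1)$ agents have $|u_k|>\zeta D/20$. This proves \eqref{low1}.

Since $L\one=0$, the same conclusion holds for $u-c\one$ with any $c$, and in particular with $c=p\tran u$. If every agent eventually stays within $h\mu$ of the centroid, then $\limsup_i|u_k-p\tran u|\le h$ for all $k$. Thus $h\ge\zeta D/20$.

\emph{Bounded step-sizes.} Put $u'=u+U\nu$. By \eqref{ueq}, $Lu'=\nu/N+o(1)$. Hence $u'$ satisfies \eqref{two} with $\Delta$ replaced by one, and at least $N/25-o(1)$ agents have $|u_k'|>\zeta D/20$. If $U_k\le D/50$, then $|U_k\nu_k|\le\zeta D/40+o(1)$. These agents therefore have $|u_k|\ge\zeta D/40-o(1)$, which proves \eqref{low2}.

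\emph{Symmetric policies.} Now $W=P$, so $|(Lu)_k|\le5\zeta/(4N)+o(1)$. The matrix $L$ is symmetric and positive semi-definite, and $\phi\tran L\phi\le1/2$. The Cauchy--Schwarz inequality gives
\[
\frac{\zeta^2D^2}{50}-o(1)\le2(\phi\tran Lu)^2\le u\tran Lu\le\Big(\frac{5\zeta}4+o(1)\Big)\frac1N\sum_k|u_k|.
\]
This proves \eqref{low3}.

\section{\sc Proof of Theorem \ref{th.lane}}\label{app.lane}
Sums over $t$ run over the $2n$ relays. Put $\gamma=1/(N\pi)$. By \eqref{perron} and $N\ge3n\ge6$,
\begin{equation}\label{consts}
U_t=\gamma\le\frac{7n}{3N},\qquad U_k=\frac{\gamma m_t}{2\epsilon}\ \ (k\in\cC_t),\qquad n\epsilon\le\frac13.
\end{equation}
We verify the two hypotheses of Lemma~\ref{lem.reduce}. The first lemma below includes a perturbation $\xi$, which is needed in Appendix~\ref{app.finite}.

\begin{lemma}[{\sc Cancellation}]\label{lem.cancel}
Let $v=P(v-Ug)+\xi$ in a normed space, and let $\Gamma=\max_k|g_k|$. There is a center $c$ such that
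\begin{equation}
\frac1N\sum_k|v_k-c|\le17\,\frac{n^2}N\,\Gamma+6n\sum_kp_k|\xi_k|+\frac1N\sum_k|\xi_k|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\psi=v-Ug$, $y_t=(\psi_{t-1}+\psi_t)/2$ and $G_t=\sum_{k\in\cC_t}g_k$. Equation \eqref{lane2} says that $v_k=(y_t+y_{t'})/2+\xi_k$ for $k\in\cC_t$. Substitute this into \eqref{lane1}, and use $v_t=\psi_t+\gamma g_t$ and \eqref{consts}. The result is
\begin{equation}\label{incr}
\psi_t-\psi_{t-1}=\epsilon(y_{t'}-y_t)-\gamma G_t+2\rho_t,\qquad
\rho_t=\xi_t+\frac\epsilon{m_t}\sum_{k\in\cC_t}\xi_k-\gamma g_t.
\end{equation}
With $\Xi=\pi^{-1}\sum_kp_k|\xi_k|$, we have
\[
\sum_t|\rho_t|\le2n\gamma\Gamma+\Xi,\qquad\sum_t|G_t|\le2(N-2n)\Gamma.
\]
Let $\Theta$ be the largest distance between the values of $\psi$ at two relays. Two relays are joined by two arcs of the cycle, so
\[
\Theta\le\frac12\sum_t|\psi_t-\psi_{t-1}|\le n\epsilon\Theta+\gamma N\Gamma+\Xi.
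\]
Thus $\Theta\le\frac32(\gamma N\Gamma+\Xi)$, and consequently
\begin{equation}\label{Theta}
2n\epsilon\Theta\le3n\gamma\Gamma+\Xi.
\end{equation}

Now add the two lanes. For $0\le j\le n$, let $\Sigma_j=\psi_j+\psi_{2n-j}$. Subtract \eqref{incr} at $t=j'$ from \eqref{incr} at $t=j$. Since $G_{j'}=G_j$, the cluster terms cancel:
\begin{equation}
\Sigma_j-\Sigma_{j-1}=2\epsilon(y_{j'}-y_j)+2(\rho_j-\rho_{j'}),\qquad1\le j\le n.
\end{equation}
Take $c=\psi_0=\Sigma_0/2$. Summing and using \eqref{Theta} gives $|\Sigma_j-2c|\le7n\gamma\Gamma+3\Xi$. An agent $k\in\cC_j$ has $v_k=(\Sigma_{j-1}+\Sigma_j)/4+\xi_k$, so
\[
|v_k-c|\le\tfrac72n\gamma\Gamma+\tfrac32\Xi+|\xi_k|.
\]
A relay has $|v_t-c|\le\Theta+\gamma\Gamma$, and the relays form a fraction $2n\epsilon$ of the agents. By \eqref{Theta} and $\epsilon\le1/6$, they contribute at most $\frac{10}3n\gamma\Gamma+\Xi$ to the average. The average is therefore at most $7n\gamma\Gamma+\frac52\Xi+\frac1N\sum_k|\xi_k|$. The claim follows from \eqref{consts} and $1/\pi\le7n/3$.
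\end{IEEEproof}

The choice \eqref{basic} would give $K_i$ of order $N$ for balanced clusters. We need an energy that accounts for the small weights given to the long steps. For any sequences that obey \eqref{xrec}, define $z_i$ and $b_i$ at the relays by
\[
z_{t,i}=x_{t,i-1}-\mu\gamma d_{t,i},\qquad b_{t,i}=\frac\gamma2\sum_{k\in\cC_t}d_{k,i}.
\]
At ordinary agents, let $z_{k,i}=x_{k,i-1}$ and $b_{k,i}=0$. Then \eqref{xrec} becomes $x_i=Pz_i-\mu b_i$. Set
\begin{align}
\cD_i&=|z_i|_p^2-|Pz_i|_p^2=\sum_{k,\ell}p_kP_{k\ell}\,|z_{\ell,i}-(Pz_i)_k|^2,\label{diss}\\
Q_i&=|b_i|_p^2+\pi\gamma^2\sum_t|d_{t,i}|^2
=\frac\gamma N\bigg(\frac12\sum_{j=1}^n\Big|\sum_{k\in\cC_j}d_{k,i}\Big|^2+\sum_t|d_{t,i}|^2\bigg).\label{Q}
\end{align}

\begin{lemma}[{\sc Energy}]\label{lem.energy}
Inequality \eqref{energy} holds for $i\ge2$ with
\[
V_i=|x_i|_p^2+\cD_i+\mu^2Q_i,\qquad K_i=\tfrac{11}2Q_i.
\]
If all entries of $x_0$ are equal, it also holds for $i=1$ with $V_0=|x_0|_p^2$.
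\end{lemma}
\begin{IEEEproof}
In the last case, set $z_0=x_0$, $b_0=0$ and $\cD_0=Q_0=0$. Then $x_{i-1}=Pz_{i-1}-\mu b_{i-1}$ in all cases. Expanding $|x_i|_p^2$ and $|z_i|_p^2$ gives
\begin{equation}\label{expand}
|x_i|_p^2+\cD_i=|x_{i-1}|_p^2-\frac{2\mu}N\sum_t\langle d_{t,i},x_{t,i-1}\rangle-2\mu\langle b_i,Pz_i\rangle_p+\mu^2Q_i.
\end{equation}
At time $i$, all members of $\cC_t$ hold the same value
\[
X_{t,i}=\tfrac14(z_{t-1,i}+z_{t,i}+z_{t'-1,i}+z_{t',i}).
\]
By \eqref{lane1}, the mean of $(Pz_i)_t$ and $(Pz_i)_{t'}$ is $(1-\epsilon)X_{t,i}+\epsilon X_{t,i-1}$. Since $b_{t,i}=b_{t',i}$,
\begin{equation}\label{cross}
\langle b_i,Pz_i\rangle_p=\frac1N\sum_{k\ \mathrm{ordinary}}\langle d_{k,i},x_{k,i-1}\rangle+E_i,\qquad
E_i=(1-\epsilon)\pi\sum_t\langle b_{t,i},X_{t,i}-X_{t,i-1}\rangle.
\end{equation}
To bound $E_i$, write
\[
z_{t,i}-z_{t,i-1}=\big[(Pz_{i-1})_t-z_{t,i-1}\big]-\mu b_{t,i-1}-\mu\gamma d_{t,i}.
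\]
Each relay has self-weight at least $1/3$. The diagonal terms of \eqref{diss} therefore give $\pi\sum_t|(Pz_{i-1})_t-z_{t,i-1}|^2\le3\cD_{i-1}$. By Jensen's inequality,
\[
\pi\sum_t|X_{t,i}-X_{t,i-1}|^2\le\pi\sum_t|z_{t,i}-z_{t,i-1}|^2
\le9\cD_{i-1}+3\mu^2Q_{i-1}+3\mu^2\pi\gamma^2\sum_t|d_{t,i}|^2.
\]
The inequality $2\mu ab\le9\mu^2a^2+b^2/9$ now yields
\[
2\mu|E_i|\le\cD_{i-1}+\mu^2Q_{i-1}+9\mu^2Q_i.
\]
Insert this and \eqref{cross} into \eqref{expand}, and add $\mu^2Q_i$ to both sides.
\end{IEEEproof}

We now prove the theorem. By Lemma~\ref{lem.cancel}, the spread is at most $17n^2/N$. Assumptions 2 and 3 and Lemma~\ref{lem.steady} give, in steady state,
\[
\Big|\sum_{k\in\cC_j}d_{k,i}\Big|^2\le m_j^2f^2+m_j\sigma^2+o(1),\qquad|d_{t,i}|^2\le f^2+\sigma^2+o(1).
\]
Hence $Q_i\le\gamma(mf^2+\sigma^2)+o(1)$. The entries of $z_i$ lie within $O(\mu)$ of one another, so $\cD_i=O(\mu^2)$. By Lemma~\ref{lem.energy} and \eqref{consts}, Lemma~\ref{lem.reduce} applies with $\kappa=13(n/N)(mf^2+\sigma^2)$. This gives \eqref{up1}.

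\section{\sc Proof of Theorem \ref{th.finite}}\label{app.finite}
Let $w^\star$ be a minimizer with $\|w^\star\|\le R$. Take $x_{k,i}=\w_{k,i}-w^\star$ and $d_{k,i}=\widehat g_k(\w_{k,i-1})$. These sequences obey \eqref{xrec}, and $V_0\le R^2$. Since $m\le2N/n$, we have $\gamma m\le5$, and \eqref{Q} gives $Q_i\le5G^2$. Sum the inequality of Lemma~\ref{lem.energy} over $1\le i\le T$ and use convexity:
\begin{equation}\label{fin1}
\frac1N\sum_k\Ex J_k(\bar\w_k)-J(w^\star)\le\frac{R^2-V_T}{2\mu T}+28\mu G^2.
\end{equation}

The averages satisfy $\bar\w=P(\bar\w-\mu U\bar g)+\xi$ with $|\bar g_k|\le G$ and $\xi=(x_0-x_T)/T$. To bound $\xi$, note that $|x_T|_p^2\le V_T$ and
\[
|z_T|_p^2=|x_T+\mu b_T|_p^2+\cD_T\le2V_T.
\]
Each ordinary entry of $x_T$ is an average of relay entries of $z_T$. Hence
\[
\frac1N\sum_k|x_{k,T}|^2\le\gamma|x_T|_p^2+\frac{\gamma m}2|z_T|_p^2\le9V_T.
\]
Lemma~\ref{lem.cancel} and $n\ge2$ now give
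\begin{equation}\label{fin2}
\frac1N\sum_k|\bar\w_k-c|\le17\mu G\,\frac{n^2}N+\frac{8n}T\big(R+\sqrt{V_T}\big).
\end{equation}
By the Lipschitz property, replacing $J_k(\bar\w_k)$ with $J(\bar\w_k)$ in \eqref{fin1} costs at most $2G$ times \eqref{fin2}. Finally, apply
\[
16Gna\le\frac{a^2}{2\mu}+128\mu G^2n^2
\]
with $a=R$ and with $a=\sqrt{V_T}$. The terms in $V_T$ cancel, and \eqref{up2} follows. Balancing its two terms gives the last statement.

\section{\sc Proof of Theorem \ref{th.tree}}\label{app.tree}
Take a shortest-path tree of the cells from the root. Write $j\preceq l$ if cell $j$ lies on the path from the root to cell $l$, ends included. Let $n_j$ be the number of cells $l\succeq j$, so that $\sum_jn_j\le nH$. In each cell, choose one sender and one collector, and call the other $m-2$ agents ordinary. The weights are as follows.
\begin{enumerate}
\item The root sender gives weight $1/2$ to itself and $1/2$ to the root collector. Every other sender gives weight one to the sender of its parent cell.
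\item An ordinary agent gives weight one to the sender of its cell.
\item The collector of cell $j$ gives weight $1/(n_j(m-2))$ to each ordinary agent of its cell. It gives weight $n_l/n_j$ to the collector of each child cell $l$.
\end{enumerate}
This matrix is irreducible and has a self-loop. Its Perron entries are $2n/Z$ at the root sender, $n_j/Z$ at the other senders and at the collectors, and $1/((m-2)Z)$ at ordinary agents. Here $Z=2\sum_jn_j+2n\le4nH$.

In this appendix, put $\gamma=Z/N\le4H/m$. In cell $j$, the value of $U_k$ is at most $\gamma/n_j$ at the sender, equals $\gamma/n_j$ at the collector, and equals $\gamma(m-2)$ elsewhere. Thus $U_k\le4H$. With the choice \eqref{basic}, we get $K_i\le2H(f^2+\sigma^2)+o(1)$ in steady state.

It remains to bound the spread. Define $\lambda_l=\sum_{j\preceq l}1/n_j$. Exchanging the order of summation gives
\begin{equation}\label{hardy}
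\sum_l\lambda_l=n,\qquad\sum_l\lambda_l^2\le2\sum_{j_1\preceq j_2}\frac{n_{j_2}}{n_{j_1}n_{j_2}}=2n.
\end{equation}
Let $v=P\psi$ with $\psi=v-Ug$ and $|g_k|\le1$. Let $c$ be the value of $v$ at the root sender. Following the senders down the tree shows that $|v_k-c|\le\gamma\lambda_l$ for the sender and the ordinary agents of cell $l$. These agents contribute at most $\gamma(m-1)n$ to $\sum_k|v_k-c|$.

An ordinary agent of cell $l$ has $|\psi_k-c|\le\gamma(\lambda_l+m-2)$. Unroll the rule for the collector $k$ of cell $j$ over its subtree. Each cell in the subtree supplies the mean of $\psi$ over its ordinary agents, with weight $1/n_j$. Each collector below $j$ adds a term of norm at most $\gamma/n_j$. Therefore
\[
|v_k-c|\le\frac\gamma{n_j}\sum_{l\succeq j}(\lambda_l+m-1).
\]
By \eqref{hardy}, the collectors contribute at most $\gamma\sum_l\lambda_l(\lambda_l+m-1)\le\gamma(m+1)n$. The total is at most $2\gamma N$, so the spread is at most $8H/m$. Lemma~\ref{lem.reduce} gives \eqref{up3}.

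\begin{thebibliography}{99}
\bibitem{ying2} B. Ying and A. H. Sayed, ``Performance limits of stochastic sub-gradient learning, Part II: Multi-agent case,'' arXiv:1704.06025, 2017.
\bibitem{ying1} B. Ying and A. H. Sayed, ``Performance limits of stochastic sub-gradient learning, Part I: Single agent case,'' arXiv:1511.07902, 2015.
\bibitem{sayed} A. H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol. 7, 2014.
\bibitem{nedic} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{olshevsky} A. Olshevsky, ``Asymptotic network independence and step-size for a distributed subgradient method,'' arXiv:2003.06739, 2020.
\bibitem{vogels} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.
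\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{versini} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.
\bibitem{boyd} S. Boyd, P. Diaconis, and L. Xiao, ``Fastest mixing Markov chain on a graph,'' \emph{SIAM Rev.}, vol. 46, 2004.
\bibitem{otz} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' arXiv:2111.05816, 2021.
\bibitem{dhn} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol. 10, 2000.
\bibitem{clp} F. Chen, L. Lov\'asz, and I. Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. ACM STOC}, 1999.
\bibitem{chatterjee} S. Chatterjee, ``Spectral gap of nonreversible Markov chains,'' arXiv:2310.10876, 2023.
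\bibitem{extra} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{exact} K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, ``Exact diffusion for distributed optimization and learning, Part I: Algorithm development,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' arXiv:1806.00291, 2018.
\bibitem{relaysum} T. Vogels \emph{et al.}, ``RelaySum for decentralized deep learning on heterogeneous data,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{hatanaka} T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
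\bibitem{pushpull} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push--pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{kato} T. Kato, ``Schr\"odinger operators with singular potentials,'' \emph{Israel J. Math.}, vol. 13, 1972.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' arXiv:1506.01900, 2015.
\end{thebibliography}
\end{document}
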